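# How Often Must the Lower Level Be Updated? The Communication Complexity of Bilevel Optimization under Unbounded Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao, Gong and Liu (2024) solve bilevel problems with an unbounded smooth upper level by refreshing the lower-level variable periodically. The number of refreshes grows with every smoothness constant of the upper level. We determine how much interaction between the two levels is necessary. A leader knows the upper-level function, a follower knows the lower-level function, and they exchange messages of polynomial length. We prove that finding an $\epsilon$-stationary point takes

$$\Theta\big(M\beta\Delta/\epsilon^2+\log\log L\big)$$

rounds. Here $\Delta$ is the initial gap, $\beta$ is the curvature of the lower-level solution map, and $M$ and $L$ are the Lipschitz and smoothness constants of the upper level with respect to the lower-level variable. Smoothness in the upper-level variable is not needed at all.

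The lower bounds hold for all randomized protocols with unlimited local computation. We also show that $\Theta(d/\epsilon^2)$ bits are necessary and sufficient in every dimension $d\gtrsim\log^2(1/\epsilon)$. As a special case, finding an $\epsilon$-stationary point of a sum of two $\Lambda$-smooth nonconvex functions held by two machines costs $\Theta(d\Lambda\Delta/\epsilon^2)$ bits. In the worst case, no form of local training or compression improves on quantized gradient descent.

## 1 Introduction

We study the bilevel problem

$$\min_{x\in\mathbb R^{d_x}}\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y).\tag{1}$$

When $f$ is the loss of a recurrent network, its gradient may have no useful Lipschitz constant (Zhang et al., 2020b). Hao et al. (2024) model this by $(L_{x,0},L_{x,1},L_{y,0},L_{y,1})$-smoothness. Their algorithm BO-REP moves $x$ slowly, so that the estimate of $y^*(x)$ can stay frozen for a whole period. It refreshes this estimate $\Theta(\epsilon^{-2})$ times and consults $g$ for Hessian-vector products $\Theta(\epsilon^{-4})$ times. Both counts grow polynomially with a constant $K_0$ that is linear in each of the four smoothness parameters.

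Periodic updates raise a question that oracle complexity does not answer: **how rarely can the two levels interact, and does a rough upper level force them to interact more?** The question matters whenever consulting the lower level means retraining a model or contacting another data owner. To isolate it, we give $f$ to a *leader* and $g$ to a *follower*, make local computation free, and count rounds and bits.

**Table 1.** Interaction needed to find an $\epsilon$-stationary point, for small $\epsilon$. Here $d=d_x+d_y$, $L=L_{y,0}+L_{y,1}M$, and $\kappa$ is the Lipschitz constant of $y^*$.

| Method | Rounds | Communication | Dependence on the smoothness of $f$ |
|---|---|---|---|
| BO-REP (Hao et al., 2024) | $O(\epsilon^{-4})$ | real vectors | polynomial |
| Clipped descent on $\Phi$ (Zhang et al., 2020a) | $O(K_0\Delta/\epsilon^2)$ | real vectors | linear |
| Algorithm 1 | $O(M\beta\Delta/\epsilon^2+\log\log L)$ | $\widetilde O(d_xd_y)$ bits per round | $\log\log L$ |
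| Algorithm 2 | $O((M\beta+\kappa^2L)\Delta/\epsilon^2)$ | $O(d)$ bits per round | $L$ only |
| Lower bounds | $\Omega(M\beta\Delta/\epsilon^2+\log\log L)$ | $\Omega(d_xM\beta\Delta/\epsilon^2)$ bits in total | $\log\log L$ |

There is a difficulty on each side. For upper bounds, an error in $y$ is multiplied by $L$ in the hypergradient, so a frozen estimate soon becomes useless. For lower bounds, the usual chain constructions fail. They have short descriptions, and a party that knows its own function can hand it over in one message.

Our contributions are as follows.

- We give a protocol whose number of lower-level updates is independent of $L_{x,0}$ and $L_{x,1}$ and depends on $L_{y,0}$ and $L_{y,1}$ only through an additive $\log\log L$. A second protocol uses a constant number of bits per coordinate in each update.
- We prove that both terms of the round complexity are necessary, and that $\Omega(d_x/\epsilon^2)$ bits are necessary. There is no span, oracle or compressor restriction on the protocol.
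- We determine, up to a universal constant, the number of bits needed for smooth nonconvex optimization on two machines. This is the nonconvex counterpart of the problem of Tsitsiklis and Luo (1987). To our knowledge, no unrestricted lower bound of order $d/\epsilon^2$ was known for it.

Appendix A discusses earlier work and the origin of the tools we use.

## 2 Preliminaries and Problem Setup

We write $\|\cdot\|$ for the Euclidean or operator norm and $Dy^*$ for the Jacobian of $y^*$. Logarithms have base 2, $c$ and $C$ denote positive absolute constants, and $\widetilde O$ hides logarithms of the dimensions and problem parameters. The hypergradient is

$$\nabla\Phi(x)=\nabla_xf(x,y^*(x))+Dy^*(x)^\top\nabla_yf(x,y^*(x)).\tag{2}$$

**Assumption 1.** The function $f$ is continuously differentiable, $\|\nabla_yf\|\le M$, and $\nabla_yf$ is $L$-Lipschitz in $(x,y)$.

**Remark.** Nothing beyond continuity is assumed of $\nabla_xf$. Given the bound $M$, $(L_{x,0},L_{x,1},L_{y,0},L_{y,1})$-smoothness implies Assumption 1 with $L=L_{y,0}+L_{y,1}M$.

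**Assumption 2.** The minimizer $y^*(x)$ is unique and differentiable, $\|Dy^*\|\le\kappa$ with $\kappa\ge1$, and $Dy^*$ is $\beta$-Lipschitz. Moreover $\|y^*(0)\|\le Y$ and $\Phi(0)-\inf\Phi\le\Delta$.

**Remark.** The conditions on $Dy^*$ follow from the usual strong convexity and Hessian Lipschitz conditions on $g$ (Appendix B). The product $M\beta$ is then exactly the part of $K_0$ that contains no smoothness constant of $f$.

**Definition 1.** In a *protocol*, the leader knows $f$ and the follower knows $g$. Both know the parameters, share random bits and have unlimited computing power. They alternately send binary messages, and each message is a *round*. On every instance, with probability at least $2/3$, one party must output a point $\hat x$ with $\|\nabla\Phi(\hat x)\|\le\epsilon$. Rounds and bits are counted in the worst case.

**Remark.** Each party can simulate any exact or stochastic oracle for its own function. Every exchange between the levels is counted, including Hessian-vector products. Some limit on message length is needed, since otherwise the follower could transmit all of $y^*$.

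## 3 Algorithms and Theoretical Analysis

### 3.1 Main Challenges and Algorithm Design

**Main Challenges.** Suppose that the follower sends a tangent map of $y^*$ instead of a single value. At distance $s$ from the point of tangency, the leader's model of $\Phi$ has value error $O(M\beta s^2)$, whatever $L$ is. Its gradient error, however, has a term of order $\kappa L\beta s^2$. Stationarity can therefore be certified only after a step of length $O(L^{-1/2})$, and the usual descent argument needs a number of rounds growing like $\sqrt L$ to reach such a step.

**Algorithm Design.** We use descent only while the steps are long. After the first short step, the leader keeps all its earlier distance penalties and adds a new one in each update. These penalties make the last iterate a sharp minimizer of the last model. The step lengths then contract quadratically, and the proof of this uses only value errors.

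An *$\eta$-tangent at $z$* is an affine map $a$ such that, for all $x$,

$$\|a(x)-y^*(x)\|\le\beta\max\{\|x-z\|,\eta\}^2,\qquad\|Da-Dy^*(x)\|\le2\beta\max\{\|x-z\|,\eta\}.\tag{3}$$

> **Algorithm 1 (tangent updates).** Set $r=\frac{\epsilon}{64M\beta}$, $\eta=\min\big\{\frac r4,\sqrt{\frac{\epsilon}{8\kappa L\beta}}\big\}$ and $\lambda_i=2^{-i-2}\epsilon$. Start with $z_0=0$ and $j=0$, and repeat:
>
> 1. The leader obtains an $\eta$-tangent $a_j$ at $z_j$ from the follower.
> 2. The leader picks a minimizer $z_{j+1}$ of $f(x,a_j(x))+\sum_{i=0}^j\lambda_i\|x-z_i\|$ over $\|x-z_0\|\le r$. Let $s_j=\|z_{j+1}-z_j\|$.
> 3. If $s_j\le\eta$, output $z_{j+1}$. Otherwise, if $j=0$ and $s_0>r/4$, *restart* with $z_0\leftarrow z_1$. Otherwise increase $j$ by one.

The second algorithm is closer to BO-REP. It freezes both $y$ and the implicit part of the hypergradient, and it sends only vectors.

> **Algorithm 2 (frozen updates).** Set $\bar\Lambda=M\beta+\kappa^2L$, $r=\frac{\epsilon}{44\bar\Lambda}$ and $x_0=0$. For $k=0,1,\dots$:
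>
> 1. The leader sends $\tilde x$ within $r$ of $x_k$.
> 2. The follower sends $\tilde y$ within $\kappa r$ of $y^*(\tilde x)$.
> 3. The leader sends $\tilde z$ within $\bar\Lambda r/\kappa$ of $\nabla_yf(x_k,\tilde y)$.
> 4. The follower sends $\tilde v$ within $\bar\Lambda r$ of $Dy^*(\tilde x)^\top\tilde z$.
> 5. The leader picks a minimizer $x_{k+1}$ of $f(x,\tilde y)+\langle\tilde v,x\rangle+\frac\epsilon2\|x-x_k\|$ over $\|x-x_k\|\le r$. It outputs $x_{k+1}$ if $\|x_{k+1}-x_k\|<r$.

### 3.2 Main Results

**Theorem 1 (Upper bounds).** *Under Assumptions 1 and 2, both algorithms output an $\epsilon$-stationary point.*

*(a) Algorithm 1 makes at most*

$$\frac{2048M\beta\Delta}{\epsilon^2}+\log\log\Big(4+\frac{\kappa L\epsilon}{M^2\beta}\Big)+2$$

*updates. Each takes two rounds and $\widetilde O(d_xd_y)$ bits.*

*(b) Algorithm 2 makes at most $1+176(M\beta+\kappa^2L)\Delta/\epsilon^2$ updates of four rounds each. The first takes $\widetilde O(d_x+d_y)$ bits, and every later one takes $O(d_x+d_y)$ bits.*

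**Remark.** Algorithm 1 minimizes globally over a small ball, so (a) bounds interaction and not running time. For Algorithm 2, local descent suffices (Appendix E.1).

**Theorem 2 (Rounds and bits).** *Let $K=\min\{L_{x,0},M\beta\}\Delta/\epsilon^2$. Suppose that $K\ge C$, $\epsilon\log^2K\le cM$ and $d\ge C\log^2K$. Consider the instances with $d_x=d$ and $d_y=1$ for which $\nabla f$ is $L_{x,0}$-Lipschitz and Assumptions 1 and 2 hold with $L=0$, $\kappa=1$ and $Y=\Delta/M$. For these instances:*

*(a) every protocol sends at least $c\,dK$ bits;*

*(b) every protocol that sends at most $2^{c\sqrt d}$ bits uses at least $cK$ rounds.*

**Theorem 3 (The price of roughness).** *Let $\bar L=L\epsilon^2/(M^3\beta)$. Suppose that $\bar L\ge C$, $\epsilon\le M/4$ and $M\beta\Delta\ge16\epsilon^2$. Consider the instances with $d_x=d_y=1$ for which $\nabla f$ is $L$-Lipschitz and Assumptions 1 and 2 hold with $\kappa=1$ and $Y=\Delta/M$. Every protocol for them that sends at most $2^{\sqrt{\log\bar L}/6}$ bits uses at least $\frac12\log\log\bar L-3$ rounds.*

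**Remark.** The hard instances in both theorems also satisfy Assumptions 1 and 2 of Hao et al. (2024), with lower-level constants that do not depend on $d$, $\epsilon$ or $L$.

The three theorems give the formula in the abstract. Fix $M,\beta,\kappa,\Delta$ and $Y\ge\Delta/M$, let $\epsilon$ be small, and allow messages of length polynomial in the dimensions, $\log L$ and $\log(1/\epsilon)$. If $\log\log L\le M\beta\Delta/\epsilon^2$, Theorem 2(b) in a large dimension matches Theorem 1(a). Otherwise $\bar L\ge\sqrt L$, and Theorem 3 matches it.

Theorem 2(a) matches Theorem 1(b) in $d$ and $\epsilon$ when $d_y=O(d_x)$. If $\kappa^2L=O(M\beta)$, the leading terms match in all parameters.

**Corollary 1 (Two machines).** *Two machines hold $f_1,f_2:\mathbb R^d\to\mathbb R$ with $\Lambda_1$- and $\Lambda_2$-Lipschitz gradients, and $f_1+f_2$ has gap at most $\Delta$ at the origin. Let $K=\min\{\Lambda_1,\Lambda_2\}\Delta/\epsilon^2\ge C$, $d\ge C\log^2K$ and $\|\nabla f_i(0)\|\le2^K\epsilon$. Finding an $\epsilon$-stationary point of $f_1+f_2$ costs $\Theta(dK)$ bits. This cost is attained in $O(K)$ rounds, and any protocol with fewer than $cK$ rounds sends more than $2^{c\sqrt d}$ bits.*

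### 3.3 Sketch of the Proof

The first lemma is the source of the $\log\log L$ term.

**Lemma 1 (Quadratic contraction).** *In Algorithm 1, if $s_0\le r/4$, then $s_j\le2^{-2^j-j}\,r/2$ for every index $j$ that is subsequently reached.*

Theorem 2 is proved by a reduction from the following *path problem*. Let $U=\mathbb F_2^\ell\setminus\{0\}$, and fix a public matrix $W\in\mathbb F_2^{2\ell\times m}$. Each node $(t,u)\in\{0,\dots,T\}\times U$ carries a bit $v_{t,u}$ and a string $S_{t,u}\in\mathbb F_2^m$. It is promised that there are *keys* $k_0,\dots,k_T\in U$, with $k_0$ public, such that

$$v_{t,k_t}=1,\qquad WS_{t,k_t}=(k_{t-1},k_{t+1}),\qquad k_{-1}=k_{T+1}=0,$$

and that all other nodes carry only zeros. Each bit of this data is the inner product modulo 2 of two $b$-bit strings, one held by each party. The goal is to output $k_T$.

**Lemma 2 (The path problem is hard).** *There are absolute constants $c_1,c_2$ with the following property. Let $T\ge C$, $d\ge C\log^2T$, $\ell=\lfloor c_1\sqrt d\rfloor$, $b=c_2\ell$ and $m=\lfloor d/(14b)\rfloor$. For a suitable $W$, every protocol for the path problem sends at least $c\,dT$ bits. If it sends at most $2^{\ell/2}$ bits, it uses at least $cT$ rounds.*

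**Lemma 3 (Smooth embedding).** *Let $J\ge2$ and $T=2(4^{J+1}-1)/3$. From their respective inputs to the path problem, the leader and the follower can define smooth functions $A$ and $B$ of $1+50(J+1)(\ell+b)+7mb$ variables such that, for $F=A+B$ and an absolute constant $C_*$:*

*(a) $A$ and $B$ have Hessians of norm at most $C_*$ and gradients of norm at most $C_*J^2$;*

*(b) $|B|\le C_*T$ and $F(0)-\inf F\le C_*T$;*

*(c) under the promise, a fixed public rule recovers $k_T$ from any point with $\|\nabla F\|\le1/C_*$.*

**Remark.** Lemma 3 is the main step, and it combines three ideas.

First, one coordinate is a clock. It is pushed forward when the current key is stored in the point and backward when it is not, so nothing is stationary before the last key.

Second, with bounded curvature a key stored at spatial scale $R$ can account for a decrease of only $O(R^2)$. We therefore pass the accumulated decrease to larger keys along a traversal of a 4-ary tree. Only $O(\log T)$ keys are needed at any time, and the total decrease is still $O(T)$.

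Third, the follower's function pulls auxiliary coordinates toward its shares of the data, and the leader's function decodes them. The long strings are needed only near the current time, so all $T$ steps reuse the same $\Theta(d)$ coordinates. This yields the product $dT$.

Theorem 3 uses a separate one-dimensional construction. A bump of width $s$ in $y^*$ can move the stationary point by order $s^2$, which hides one pointer at each of $\Omega(\log\log L)$ scales.

## 4 Conclusion

The number of exchanges between the two levels is governed by the curvature of the lower-level solution map, and a rough upper level adds only $\Theta(\log\log L)$. Three questions remain open: the exact number of bits when $\kappa^2L\gg M\beta$, the best dependence on $L$ with efficient local computation, and the dependence on the number of followers.

## A Related Work

**Bilevel Optimization and Unbounded Smoothness.** Gong et al. (2024a,b) give single-loop and accelerated successors of BO-REP. Oracle lower bounds appear in Chen et al. (2025) and Gu et al. (2026) for bilevel problems, and in Liang and Luo (2026) for single-level relaxed smooth problems. These works count oracle calls, which are free in our model. Fischer and Paccagnan (2026) also exploit the leader's knowledge of its own objective, in a zeroth-order setting.

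**Communication Complexity of Optimization.** The bit lower bounds of Tsitsiklis and Luo (1987), Vempala et al. (2020) and Korhonen and Alistarh (2021) concern convex problems. The multi-round lower bounds of Arjevani and Shamir (2015), Lu and De Sa (2021) and Huang et al. (2022) restrict how iterates or messages are formed. The last two build on the chain of Carmon et al. (2020).

The closest work in technique is that of Babichenko et al. (2019) on local search and of Babichenko and Rubinstein (2017, 2020) on equilibria. From it we take the plan of lifting a hidden-path problem, and the use of auxiliary variables that imitate a party's private data. Those works prove hardness in terms of the size of a graph or game. Our task is to spend only constant curvature and constant decrease on each $\Omega(d)$ bits, which a tight rate requires. Hidden paths also underlie query lower bounds in low dimension (Vavasis, 1993; Bubeck and Mikulincer, 2020; Hollender and Zampetakis, 2023; arXiv:2612.42959).

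**Algorithmic Tools.** Linearizing the inner map is the prox-linear method. For convex outer functions its complexity is known (Drusvyatskiy and Paquette, 2019), and it converges quadratically near sharp minima (Burke and Ferris, 1995). Algorithm 1 assumes neither convexity nor sharpness. It creates sharpness by accumulating penalties, in the spirit of Borwein and Preiss (1987) and Allen-Zhu (2018). The frozen correction in Algorithm 2 resembles that of Shamir et al. (2014), and encoding successive differences goes back to Tsitsiklis and Luo (1987).

## B Properties of Assumptions 1 and 2

**Lemma 4.** *Under Assumption 1, $\|\nabla_xf(x,y)-\nabla_xf(x,y')\|\le L\|y-y'\|$.*

*Proof.* The function

$$x\mapsto f(x,y)-f(x,y')=\int_0^1\langle\nabla_yf(x,y'+t(y-y')),\,y-y'\rangle\,dt$$

is $L\|y-y'\|$-Lipschitz, which bounds its gradient. ∎

In particular, the effect of a lower-level error on the hypergradient does not grow with $\|\nabla_xf\|$.

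In the notation of Hao et al. (2024), differentiating $\nabla_yg(x,y^*(x))=0$ shows that their Assumption 2 gives

$$\kappa=\max\{1,C_{g_{xy}}/\mu\},\qquad\beta=\sqrt{1+C_{g_{xy}}^2/\mu^2}\;\frac{C_{g_{xy}}\rho+\tau\mu}{\mu^2}.$$

They assume $\|\nabla_yf\|\le M$ only on the graph of $y^*$. Their smoothness assumption then gives $\|\nabla_yf\|\le2M$ on a tube of fixed width around the graph. Our algorithms and their proofs use $f$ only where $\|y-y^*(x)\|=O(\epsilon)$. For small $\epsilon$, Theorem 1 therefore covers their class with $2M$ in place of $M$.

## C Technical Lemmas

We use two published results. Let $\mathrm{IP}$ be the inner product modulo 2 on $b$-bit strings, and let $\mathrm{IP}^n$ apply it to $n$ pairs. A *parallel decision tree* queries input bits in adaptively chosen batches.

**Fact 1 (Chattopadhyay et al., 2021; the round-preserving randomized lifting theorem of their Section 5, for the gadget $\mathrm{IP}$).** *There is an absolute constant $c_0$ such that the following holds for $n\ge2$ and $b\ge c_0\log n$. Let $\Pi$ be a public-coin protocol on $(\{0,1\}^b)^n\times(\{0,1\}^b)^n$ with $\mathsf C\le2bn$ bits and $\mathsf R$ rounds. There is a randomized parallel decision tree with $O(\mathsf C/b+1)$ queries and $O(\mathsf R)$ batches whose output on each $z\in\{0,1\}^n$ is within total variation $2^{-\Omega(b)}$ of the transcript of $\Pi$ on a uniformly random element of $(\mathrm{IP}^n)^{-1}(z)$.*

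**Fact 2 (Nisan and Wigderson, 1993).** *Two parties hold maps $\pi_0$ and $\pi_1$ from $\{0,\dots,N-1\}$ to itself. Let $u_0=0$ and $u_{j+1}=\pi_{j\bmod2}(u_j)$. A randomized protocol with fewer than $k$ rounds that announces $u_k$ with probability $2/3$ sends $\Omega(N/k^2)-O(k\log N)$ bits.*

The next lemma realizes a prescribed function as the solution of a standard lower-level problem.

**Lemma 5.** *Let $h:\mathbb R^d\to[-Y,Y]$ be smooth with $\|\nabla h\|\le1$ and $\|\nabla^2h\|\le\beta$. There is a $g$, determined by $h$, that is $\frac12$-strongly convex in $y\in\mathbb R$ and has $y^*=h$. The maps $\nabla g$, $\nabla_x\nabla_yg$ and $\nabla_y^2g$ are Lipschitz with constants depending only on $\beta$ and $Y$.*

*Proof.* Fix a smooth $\phi_0$ with $\phi_0(t)=t$ on $[-1,1]$, $|\phi_0'|\le1$, $|\phi_0''|\le\frac12$, and $\phi_0'$ compactly supported. Put $\phi(y)=Y\phi_0(y/Y)$ and $g(x,y)=\frac12y^2-\phi(y)h(x)$. Then $\nabla_y^2g=1-\phi''h\ge\frac12$ and $\nabla_yg(x,h(x))=0$. The Lipschitz bounds follow from this formula together with $\nabla_x\nabla_yg=-\phi'\nabla h$ and $\nabla_x^2g=-\phi\nabla^2h$. ∎

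## D Proofs of the Lemmas in Section 3.3

### D.1 Proof of Lemma 1

Write $\Phi_j(x)=f(x,a_j(x))$ and $P_j(x)=\sum_{i\le j}\lambda_i\|x-z_i\|$. Suppose that an index $j\ge1$ is reached, so that $s_{j-1}>\eta$. The minimality of $z_{j+1}$ and of $z_j$ gives

$$\Phi_j(z_{j+1})+P_{j-1}(z_{j+1})+\lambda_js_j\le\Phi_j(z_j)+P_{j-1}(z_j),$$

$$\Phi_{j-1}(z_j)+P_{j-1}(z_j)\le\Phi_{j-1}(z_{j+1})+P_{j-1}(z_{j+1}).$$

Let $E=a_j-a_{j-1}$, an affine map. By (3) at the point $z_j$, we have $\|E(z_j)\|\le2\beta s_{j-1}^2$ and $\|DE\|\le4\beta s_{j-1}$. Adding the two inequalities and using $\|\nabla_yf\|\le M$ yields

$$\lambda_js_j\le M\big(\|E(z_j)\|+\|E(z_{j+1})\|\big)\le4M\beta s_{j-1}^2+4M\beta s_{j-1}s_j.\tag{4}$$

Define $q_j=32M\beta s_j/\lambda_j$. Then $q_0\le\frac12$, and $q_{j-1}=16M\beta s_{j-1}/\lambda_j$. If $q_{j-1}\le\frac12$, the last term of (4) is at most $\lambda_js_j/2$. Hence $s_j\le8M\beta s_{j-1}^2/\lambda_j$, which says that $q_j\le q_{j-1}^2$. By induction $q_j\le2^{-2^j}$, and this is the claim. ∎

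### D.2 Proof of Lemma 2

**Parameters.** Take an integer $c_2\ge2c_0$ and $c_1=(300c_2)^{-1/2}$. Then $m\ge20\ell$ and $mb\ge d/28$. For large $C$ we also have $2^{\ell/2}\ge d(T+1)$. The number of data bits is $n=(T+1)|U|(m+1)\le2^{2\ell}$, so $b\ge c_0\log n$.

Choose $W$ so that every nontrivial combination of its rows has Hamming weight greater than $m/4$. A uniformly random matrix fails with probability at most $2^{2\ell}e^{-m/8}<1$. Such a $W$ has full row rank. If $S$ is uniform on $\{S:WS=w\}$, then any set of at most $m/4$ bits of $S$ is uniform, whatever $w$ is. Indeed, a nontrivial parity of these bits is not in the row space, so it is unbiased.

**Query lower bound.** Draw $k_1,\dots,k_T$ independently and uniformly from $U$. Given the keys, draw the strings $S_{t,k_t}$ independently and uniformly subject to the promise. Consider a parallel decision tree with at most $Q$ queries, where $Q+1<|U|/2$, that outputs $k_T$ with probability at least $\frac12$. We may assume that it is deterministic and never repeats a query. We claim that it uses at least $T$ batches and that $Q\ge Tm/4$.

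Run the tree in a modified way, with a frontier $\phi$ that starts at 0.

- Queries to layers $t\le\phi$ are answered truthfully. Queries to layers $t>\phi$ are answered by 0.
- After each batch, $\phi$ increases by one if $\phi<T$ and more than $m/4$ bits of $S_{\phi,k_\phi}$ have been answered truthfully.

A *hit* is a query to a node $(t,k_t)$ with $t>\phi$, or the output $k_T$ while $\phi<T$. The modified run agrees with the true run until the first hit.

Before a batch or the output, fix the answers so far, the frontier $\phi<T$, and the keys $k_1,\dots,k_\phi$. Given all the keys, the probability of this history does not depend on $k_{\phi+1},\dots,k_T$. This is because the strings in layers below $\phi$ involve only $k_0,\dots,k_\phi$, while the at most $m/4$ revealed bits of $S_{\phi,k_\phi}$ are uniform. The later keys are therefore still uniform, and each query or output is a hit with probability at most $1/|U|$.

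The probability of any hit is at most $(Q+1)/|U|<\frac12$. So some run succeeds without a hit. In that run the frontier reaches $T$, which takes at least $T$ batches and $Tm/4$ queries. This proves the claim.

**Lifting.** Take a protocol with $\mathsf C\le2^{\ell/2}$ bits and $\mathsf R$ rounds, and append one message of $\ell$ bits announcing the output. Fact 1 gives a tree with $Q=O(\mathsf C/b+1)$ queries, $O(\mathsf R+1)$ batches, and success probability at least $\frac12$. For large $C$ it satisfies $Q+1<|U|/2$. Since $T\ge C$, the claim gives $\mathsf R=\Omega(T)$ and $\mathsf C=\Omega(Tmb)=\Omega(dT)$.

If instead $\mathsf C>2^{\ell/2}$, then $\mathsf C\ge dT$ already. ∎

### D.3 Proof of Lemma 3

All implied constants in this proof are absolute.

**Step 1: Auxiliary functions.** For each $n$, fix a map $e:\{0,1\}^n\to\mathbb R^n$ with $\|e\|\le20$ whose images are at distance at least 10 from each other. It exists because a maximal 10-separated subset of the ball of radius 20 has at least $2^n$ points. Fix smooth functions as follows.

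- For $i=1,2,3$, the function $\chi_i$ is nonincreasing, equals 1 on $(-\infty,i]$, and equals 0 on $[i+1,\infty)$.
- The function $\gamma:[0,\infty)\to[0,50]$ is nonincreasing, constant near 0, zero on $[42,\infty)$, and has $\gamma'\le-1$ on $[1,41]$.
- The function $\theta$ is nondecreasing, zero on $[0,20]$, and has $\theta'=1$ on $[21,\infty)$.
- The function $\psi\ge0$ is supported in $[-1,1]$ and has $\sum_{t\in\mathbb Z}\psi(\cdot-t)=1$. Put $\Psi(\sigma)=\int_{-\infty}^\sigma\psi$.

**Step 2: The schedule.** Traverse the complete 4-ary tree of height $J$ depth first. Record one *event* on entering each vertex and one on leaving it. This produces events $t=1,\dots,T$, where $4^J\le T\le3\cdot4^J$.

Let $j(t)$ be the height of the vertex of event $t$, with leaves at height 0. Define the scales

$$\varrho_j=\max\{2^j,\,4^j/J\},\qquad R_t=\varrho_{j(t)},$$

and put $R_t=\varrho_J$ for $t\le0$ and for $t>T$. Then

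$$\tfrac14\le R_{t+1}/R_t\le4,\qquad1\le4^j/\varrho_j\le J,\qquad4^j/\varrho_j^2\le1.\tag{5}$$

If $t$ enters a vertex, let $t^+$ be the event that leaves it. If $t$ leaves a vertex other than the root, let $t^+$ be the event that leaves its parent. Put $T^+=\infty$. Each event equals $t^+$ for at most five events $t$, and $R_{t^+}\ge R_t$ when $t^+$ is finite. Define weights by

$$\omega_t=R_t+\sum_{i:\,i^+=t}\omega_i.\tag{6}$$

An entering event has weight $R_t$. A leaving event at height $j$ has weight $2\sum_{i\le j}4^{j-i}\varrho_i$. Since $\varrho_i/4^i\le2^{-i}+1/J$, in both cases

$$\omega_t\le8\cdot4^{j(t)}.\tag{7}$$

Call $I_t=[t-3,\,t^++3]$ the *lifetime* of $t$. A real number $\sigma$ lies in fewer than 50 lifetimes of a given height: at most 5 of them have $t\le\sigma\le t^+$, at most 7 have $|t-\sigma|\le3$, and at most 35 have $|t^+-\sigma|\le3$. By greedy interval coloring, the events of each height can be assigned to 50 *registers* so that events in the same register have disjoint lifetimes.

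Each register has variables $w\in\mathbb R^\ell$ and $p\in\mathbb R^b$. We write $w_t,p_t$ for the variables of the register assigned to $t$, and we let $w_0=R_0e(k_0)$ be a constant. The remaining variables are $q_0,\dots,q_6\in\mathbb R^{mb}$ and $s\in\mathbb R$. This gives the stated dimension.

Let $R(\sigma)=\sum_{t\in\mathbb Z}\psi(\sigma-t)R_t$. Define the *clock* $\sigma=\sigma(s)$ by $\sigma'=1/R(\sigma)$ and $\sigma(0)=0$. By (5),

$$R(\sigma)=\Theta(R_t)\ \text{ if }|\sigma-t|\le3,\qquad|\sigma''|=|R'(\sigma)|/R(\sigma)^3=O\big(R(\sigma)^{-2}\big).\tag{8}$$

**Step 3: An ideal function.** In this step we assume the promise. Put

$$r_t=\|w_t/R_t-e(k_t)\|,\qquad V_t=\chi_1(r_t),\qquad G_{t,t'}=\chi_2(r_t)\gamma(r_{t'}).$$

A *link* is a pair $(t,t')$ with $0\le t\le T$, $1\le t'\le T$ and $|t-t'|=1$. Let $E_0(0)=0$ and

$$E_0'(\sigma)=\varrho_J\Big(\sum_{t>T}\psi(\sigma-t)-\sum_{t\le0}\psi(\sigma-t)\Big).$$

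With $j$ denoting the height of a register, define

$$\begin{aligned}H(s,w)={}&\sum_{\text{registers}}\varrho_j\,\theta(\|w\|/\varrho_j)\;-\;\sum_{\text{links}}R_t\,\chi_1(|\sigma-t|)\,G_{t,t'}\\&+C_0\Big[E_0(\sigma)+\sum_{t=1}^T\omega_t\big(\Psi(\sigma-t)-\Psi(\sigma-t^+)\big)(1-2V_t)\Big].\end{aligned}\tag{9}$$

By (8), the $\sigma$-derivative of the sum over links has absolute value at most $C_1R(\sigma)$ for an absolute constant $C_1$. We take $C_0=C_1+1$.

*Claim. If $\|\nabla H\|<\frac14$, then $r_T<2$.*

Every term of (9) that involves $r_t$ vanishes unless $\sigma\in I_t$. Thus for $1\le t\le T$ and $\sigma\in I_t$, the function $H$ depends on $w_t$ only through $\|w_t\|$ and $r_t$, and it is nondecreasing in both. Hence

$$\nabla_{w_t}H=\theta'(\|w_t\|/R_t)\frac{w_t}{\|w_t\|}+\nu_t\frac{w_t/R_t-e(k_t)}{r_t},\qquad\nu_t:=\frac1{R_t}\frac{\partial H}{\partial r_t}\ge0,$$

where a term is zero if its denominator vanishes. The first term is nonzero only if $\|w_t\|/R_t>20\ge\|e(k_t)\|$, and then the two terms have nonnegative inner product. So each has norm below $\frac14$. It follows that $\|w_t\|/R_t<21$, that $r_t\le41$, and that $\nu_t<\frac14$.

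Now let $(t,t')$ be a link with $|\sigma-t|\le1$ and $r_t\le2$. Then $\sigma\in I_{t'}$ and

$$\nu_{t'}\ge-(R_t/R_{t'})\gamma'(r_{t'})\ge-\gamma'(r_{t'})/4,$$

which forces $r_{t'}<1$.

Choose an integer $t$ with $\sigma\in[t,t+1]$, and extend $V$ by $V_i=1$ for $i\le0$ and $V_i=0$ for $i>T$. If $0\le t<T$, apply the last observation in both directions, recalling that $r_0=0$. It shows that $r_t$ and $r_{t+1}$ are either both below 1 or both above 2. Therefore

$$V_t=V_{t+1}\in\{0,1\}\quad\text{unless }t=T\text{ and }r_T<2.\tag{10}$$

The $\sigma$-derivative of the bracket in (9) is $\psi(\sigma-t)\delta_t+\psi(\sigma-t-1)\delta_{t+1}$. Here $\delta_i=-R_i$ for $i\le0$, $\delta_i=R_i$ for $i>T$, and otherwise

$$\delta_i=\omega_i(1-2V_i)-\sum_{l:\,l^+=i}\omega_l(1-2V_l).$$

By (6), $V_i=1$ implies $\delta_i\le-R_i$, and $V_i=0$ implies $\delta_i\ge R_i$, whatever the values $V_l\in[0,1]$ are. If $V_t=V_{t+1}\in\{0,1\}$, this derivative therefore has absolute value at least $R(\sigma)$. Since $\sigma'=1/R(\sigma)$, we would get $|\partial_sH|\ge C_0-C_1=1$, a contradiction. By (10), the claim follows.

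**Step 4: Splitting the function.** Write

$$v_{t,u}=\mathrm{IP}(\alpha_{t,u},\zeta_{t,u}),\qquad S_{t,u}=\mathrm{IP}^m(\alpha'_{t,u},\zeta'_{t,u}),$$

where the leader holds $\alpha,\alpha'$ and the follower holds $\zeta,\zeta'$. The leader defines $A_0(s,w,p,q)$ by formula (9), with $V_t$ and $G_{t,t\pm1}$ replaced by

$$\hat V_t=\sum_{u\in U}\ \sum_{\zeta\in\{0,1\}^b}\mathrm{IP}(\alpha_{t,u},\zeta)\ \chi_1\big(\|\tfrac{w_t}{R_t}-e(u)\|\big)\ \chi_1\big(\|\tfrac{p_t}{R_t}-e(\zeta)\|\big),$$

$$\hat G_{t,t\pm1}=\sum_{u\in U}\ \sum_{\zeta\in\{0,1\}^{mb}}\mathbf 1[u^\pm\ne0]\ \chi_2\big(\|\tfrac{w_t}{R_t}-e(u)\|\big)\ \chi_1\big(\|\tfrac{q_{t\bmod7}}{R_t}-e(\zeta)\|\big)\ \gamma\big(\|\tfrac{w_{t\pm1}}{R_{t\pm1}}-e(u^\pm)\|\big).$$

In the second sum, $(u^-,u^+)=W\,\mathrm{IP}^m(\alpha'_{t,u},\zeta)$. In each sum the summands have disjoint supports.

The follower defines one target $P$ for each register and one target $Q_i$ for each block $q_i$:

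$$P=\varrho_j\sum_{t\text{ in the register}}\chi_1(t-\sigma)\,\chi_1(\sigma-t^+)\sum_{u\in U}\chi_3\big(\|\tfrac{w}{\varrho_j}-e(u)\|\big)\,e(\zeta_{t,u}),$$

$$Q_i=\sum_{\substack{0\le t\le T\\ t\equiv i\ (\mathrm{mod}\ 7)}}R_t\,\chi_2(|\sigma-t|)\sum_{u\in U}\chi_3\big(\|\tfrac{w_t}{R_t}-e(u)\|\big)\,e(\zeta'_{t,u}).$$

These summands also have disjoint supports. With $\Xi(z)=\sqrt{1+\|z\|^2}$ and an absolute constant $C_2$ chosen in Step 6, the follower sets

$$B_0=C_2\sum_{\text{registers}}4^j\,\Xi\big((p-P)/\varrho_j\big)+C_2\sum_{i=0}^6\Xi(q_i-Q_i).$$

Let $Z$ be the public function obtained from $B_0$ by setting all targets to zero. We take $A=A_0+Z$ and $B=B_0-Z$, so that $F=A_0+B_0$.

**Step 5: Proof of (a) and (b).** Each radial function built from $\chi_i$, $\gamma$ or $\theta$ is constant near its center. These functions, and $\Xi$, have first and second derivatives bounded independently of the dimension. Sums with disjoint supports inherit these bounds.

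Consider the term containing $\hat V_t$ for an event of height $j$, or the term of $B_0$ or $Z$ for a register of height $j$. By (7), it is $O(4^j)$ times a function of $(\sigma,w/\varrho_j,p/\varrho_j)$ with bounded first and second derivatives. It varies with $\sigma$ only within distance 2 of $t$ or $t^+$, for an event $t$ of that register. There, (8) gives $\sigma'=O(1/\varrho_j)$ and $\sigma''=O(1/\varrho_j^2)$. By (5), the term has gradient $O(4^j/\varrho_j)=O(J)$ and Hessian $O(4^j/\varrho_j^2)=O(1)$.

The same chain rule shows that the link terms, the $\theta$ terms, $E_0(\sigma(s))$, and the maps $P$ and $Q_i$ have first and second derivatives $O(1)$. Hence so do the terms $\Xi(q_i-Q_i)$.

Near any point, only $O(1)$ terms vary with $s$, with $q$, or with more than one register. The others number $O(1)$ per register, and each involves that register alone. Each Hessian is therefore a bounded block-diagonal matrix plus $O(1)$ bounded matrices. Each gradient is a sum of $O(J)$ terms of size $O(J)$. This proves (a). The same block structure shows that the Jacobian $\mathcal D$ of the map from $(s,w)$ to all the targets satisfies $\|\mathcal D\|=O(1)$.

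Since $\Xi$ is 1-Lipschitz, $\|P\|\le20\varrho_j$ and $\|Q_i\|\le20\varrho_J$, we have $|B|=O(4^J)$ and $B_0(0)=O(4^J)$. In $A_0$, the sums over links and over events have absolute value $O(4^J)$. The $\theta$ terms are nonnegative, $E_0\ge-\varrho_J$, and both vanish at the origin. Finally $B_0\ge0$. This proves (b). Neither (a) nor (b) used the promise.

**Step 6: Proof of (c).** Let $\mathcal O$ be the open set on which $\|p-P\|<\varrho_j$ for every register and $\|q_i-Q_i\|<1$ for every $i$.

By Step 5, $\|\nabla_pA_0\|\le C_3\,4^j/\varrho_j$ for each register and $\|\nabla_{q_i}A_0\|\le C_3$, where $C_3$ is absolute and does not depend on $C_2$. If $\|p-P\|\ge\varrho_j$, then $\|\nabla_pB_0\|\ge C_24^j/(\sqrt2\,\varrho_j)$. If $\|q_i-Q_i\|\ge1$, then $\|\nabla_{q_i}B_0\|\ge C_2/\sqrt2$. Taking $C_2=2(C_3+1)$ gives $\|\nabla F\|\ge1$ outside $\mathcal O$.

We next show that $A_0=H$ on $\mathcal O$.

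- Suppose that the coefficient of $\hat V_t$ in $A_0$ is nonzero and that $\|w_t/R_t-e(u)\|<2$. Then $\sigma\in[t-1,t^++1]$, so $P=R_te(\zeta_{t,u})$. Only $\zeta=\zeta_{t,u}$ contributes to $\hat V_t$, and its last factor equals 1. Thus $\hat V_t=\sum_uv_{t,u}\,\chi_1(\|w_t/R_t-e(u)\|)=V_t$.
- Suppose that $|\sigma-t|<2$ and $\|w_t/R_t-e(u)\|<3$. Then $Q_{t\bmod7}=R_te(\zeta'_{t,u})$, so only $\zeta=\zeta'_{t,u}$ contributes to $\hat G_{t,t\pm1}$. For this $\zeta$, the pair $(u^-,u^+)=WS_{t,u}$ is $(k_{t-1},k_{t+1})$ if $u=k_t$, and zero otherwise. Thus $\hat G_{t,t\pm1}=G_{t,t\pm1}$.

In either case, if no such $u$ exists, both sides are zero.

On $\mathcal O$ we therefore have $\nabla_{p,q}F=\nabla_{p,q}B_0$ and

$$\nabla_{s,w}F=\nabla H-\mathcal D^\top\nabla_{p,q}F.$$

So $\|\nabla H\|\le(1+\|\mathcal D\|)\|\nabla F\|$. For a large enough $C_*$, a point with $\|\nabla F\|\le1/C_*$ lies in $\mathcal O$ and has $\|\nabla H\|<\frac14$. By the claim in Step 3, $e(k_T)$ is then the codeword nearest to $w_T/R_T$. ∎

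## E Proofs of the Main Results

### E.1 Proof of Theorem 1

**(a)** If a restart occurs, then $\eta\le r/4<s_0\le r$. By (3) and the minimality of $z_1$,

$$\Phi(z_1)\le\Phi(z_0)-\lambda_0s_0+M\beta(\eta^2+s_0^2)\le\Phi(z_0)-s_0\Big(\frac\epsilon4-2M\beta r\Big)\le\Phi(z_0)-\frac{\epsilon r}{32}.$$

Hence there are at most $2048M\beta\Delta/\epsilon^2$ restarts.

After the last restart, Lemma 1 applies. It gives $s_j\le\eta$ once $j\ge\log\log(r/\eta)$, and $r/\eta\le4+\kappa L\epsilon/(M^2\beta)$. This proves the bound on the number of updates.

Lemma 1 also gives $\sum_js_j<r$, so the output $x=z_{j+1}$ is interior to the ball. Its minimality implies $\|\nabla\Phi_j(x)\|\le\sum_i\lambda_i\le\epsilon/2$, where $\Phi_j=f(\cdot,a_j(\cdot))$. Since $s_j\le\eta$, equations (2) and (3) and Lemma 4 give

$$\|\nabla\Phi(x)-\nabla\Phi_j(x)\|\le(1+\kappa)L\beta\eta^2+2M\beta\eta\le\frac\epsilon4+\frac\epsilon{128}.$$

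Thus $x$ is $\epsilon$-stationary.

To obtain an $\eta$-tangent at $z$, the leader sends a point $\tilde z$ within $\eta/10$ of $z$. The follower returns $y^*(\tilde z)$ to accuracy $\beta\eta^2/10$ and $Dy^*(\tilde z)$ to accuracy $\beta\eta/10$. Taylor's formula then gives (3), with constants $0.815$ and $1.2$ in place of 1 and 2. All iterates have norm $O(r+\Delta/\epsilon)$, and $\|y^*(z)\|\le Y+\kappa\|z\|$. So $\widetilde O(1)$ bits per entry suffice.

**(b)** Let $\Phi_k(x)=f(x,\tilde y)+\langle\tilde v,x\rangle$, and let $\|x-x_k\|\le r$. Then

$$\|x-\tilde x\|\le2r,\qquad\|y^*(x)-\tilde y\|\le3\kappa r,\qquad\|\nabla_yf(x,y^*(x))-\tilde z\|\le5\bar\Lambda r/\kappa.$$

By (2) and Lemma 4,

$$\|\nabla\Phi(x)-\nabla\Phi_k(x)\|\le3\kappa Lr+2M\beta r+5\bar\Lambda r+\bar\Lambda r\le11\bar\Lambda r=\epsilon/4.$$

If $x_{k+1}$ is interior to the ball, then $\|\nabla\Phi_k(x_{k+1})\|\le\epsilon/2$, so $x_{k+1}$ is $\epsilon$-stationary. Otherwise $\Phi_k$ has decreased by at least $\epsilon r/2$, so $\Phi$ has decreased by at least $\epsilon r/4$. This can happen at most $176\bar\Lambda\Delta/\epsilon^2$ times. The proof needs only one of these two outcomes, and normalized gradient flow on $\Phi_k$ also reaches one of them.

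For the bit count, compare each of the four vectors to be approximated with the corresponding message of the previous update. By the Lipschitz bounds, they differ by at most $2$, $4$, $7$ and $12$ times the respective tolerance. A ball of radius $12t$ in $\mathbb R^n$ has a $t$-net of at most $25^n$ points, so five bits per coordinate suffice. In the first update we use nets centered at the origin, which costs a logarithmic factor. ∎

### E.2 Proof of Theorem 2 and Corollary 1

Let $\Lambda=\min\{L_{x,0},M\beta\}$. Choose the largest $J$ such that $T=2(4^{J+1}-1)/3\le K/C_*^4$. Then $T=\Theta(K)$ and $J=O(\log K)$. Take $\ell,b,m,W$ from Lemma 2.

We have $7mb\le d/2$. The other variables in Lemma 3 number $O(J\sqrt d)$, which is at most $d/2$ when $d\ge C\log^2K$. Adding unused coordinates, we regard $A$ and $B$ as functions on $\mathbb R^d$.

Put $r=C_*^2\epsilon/\Lambda$ and

$$f_1(x)=C_*\epsilon r\,A(x/r),\qquad f_2(x)=C_*\epsilon r\,B(x/r).$$

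By Lemma 3, both gradients are $\Lambda$-Lipschitz and have norm at most $C_*^2J^2\epsilon$. Also $|f_2|\le\Delta$, and $f_1+f_2$ has gap at most $\Delta$. Under the promise, any $\epsilon$-stationary point of $f_1+f_2$ reveals $k_T$.

The leader takes $f(x,y)=f_1(x)+My$. The follower takes the function $g$ of Lemma 5 for $h=f_2/M$. Here $\|\nabla h\|\le1$ because $\epsilon\log^2K\le cM$. This instance has the properties stated in Theorem 2, and $\Phi=f_1+f_2$. Any protocol for it solves the path problem, so Lemma 2 proves the theorem.

The same pair $f_1,f_2$, with $\Lambda=\min\{\Lambda_1,\Lambda_2\}$, proves the lower bounds of Corollary 1. For its upper bound, suppose that $\Lambda_2\le\Lambda_1$. Run Algorithm 2 with $f(x,y)=f_1(x)+y$, $y^*=f_2$, $M=1$, $L=0$ and $\beta=\Lambda_2$. Steps 2 and 3 can be dropped, since $\tilde z=1$ and $\tilde y$ is irrelevant, so $\kappa$ and $Y$ play no role. The first gradient costs $O(d\log(2+\|\nabla f_2(0)\|/\epsilon))=O(dK)$ bits. Each of the $O(K)$ later updates costs $O(d)$ bits. ∎

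### E.3 Proof of Theorem 3

Let $k$ be the largest integer with $2\cdot4^k\le\log\bar L$, and let $N=2^{2^k}$. Put $s_j=N^{2-2^{j+1}}$. Then $s_0=1$, $s_{j+1}=s_j^2/N^2$ and $s_k\ge N^2/\bar L$. For $i<j$, the ratio $s_i/s_j$ is a multiple of $N$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Given an input of Fact 2, define for $0\le j<k$

$$\xi_j(t)=s_{j+1}\sum_{n\in\mathbb Z}\pi_{j\bmod2}(n\bmod N)\,\chi(t/s_j-n).$$

Each $\xi_j$ and its first two derivatives are $O(1/N)$. The leader knows $\xi_{\rm L}=\sum_{j\text{ even}}\xi_j$, and the follower knows $\xi_{\rm F}=\sum_{j\text{ odd}}\xi_j$. For large $C$, both sums and their first two derivatives are at most $\frac14$ in absolute value. Hence $E(t)=t-\xi_{\rm L}(t)-\xi_{\rm F}(t)$ satisfies $E'\ge\frac12$.

The zero of $E$ is $t^*=\sum_{j=1}^ku_js_j$. Indeed, $t^*/s_j$ is within $2/N\le\frac14$ of an integer congruent to $u_j$ modulo $N$. Therefore $\xi_j(t^*)=u_{j+1}s_{j+1}$, and these values sum to $t^*$.

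Let $r=4\epsilon/(M\beta)$, $\eta=s_k/8$ and $\varphi(t)=\sqrt{t^2+\eta^2}$. Define

$$f(x,y)=M\beta r^2\,\varphi\Big(\frac xr-\xi_{\rm L}\big(\tfrac xr\big)-\frac y{\beta r^2}\Big),\qquad h(x)=\beta r^2\,\xi_{\rm F}(x/r).$$

We check the assumptions, using $\beta r\le1$ and $M\beta r^2=16\epsilon^2/(M\beta)\le\Delta$. We have $|h|\le\Delta/M$, $|h'|\le1$ and $|h''|\le\beta$, so Lemma 5 supplies $g$ with $y^*=h$. Also $|\partial_yf|\le M$, $\Phi\ge0$ and $\Phi(0)\le M\beta r^2\le\Delta$. Finally,

$$\|\nabla^2f\|\le\frac{10M}{\eta\beta r^2}=\frac{10L}{16\eta\bar L}\le\frac{5L}{N^2}\le L.$$

Now $\Phi'(x)=4\epsilon\,\varphi'(E(x/r))\,E'(x/r)$. If $|\Phi'(x)|\le\epsilon$, then $|\varphi'(E(x/r))|\le\frac12$. This gives $|E(x/r)|\le\eta$ and so $|x/r-t^*|\le s_k/4$. The integer nearest to $x/(rs_k)$ is therefore congruent to $u_k$ modulo $N$.

A protocol with at most $k-2$ rounds thus announces $u_k$ after one more round and $\log N$ more bits. By Fact 2, for large $C$ it sends more than $\sqrt N$ bits. The maximality of $k$ gives $\sqrt N\ge2^{\sqrt{\log\bar L}/6}$ and $k-1\ge\frac12\log\log\bar L-3$, which completes the proof. ∎
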